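# How Many Irrelevant Features Can Adversarial Learning Weed Out?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chalasani, Jha, Sadagopan and Wu describe $\ell_\infty$-adversarial training of logistic models as a *relevance filter*, which removes features whose label-correlation is below the perturbation bound $\varepsilon$. We ask for the capacity of this filter in their data model: given $N$ examples and $k$ relevant features, how many pure-noise features can be present before the trained model uses one? Thresholding sample correlations tolerates $e^{\Theta(N)}$ of them. We show that adversarial training, run to convergence, can tolerate far fewer. For $\sqrt k\ll N\le e^{o(k)}$ it has a sharp threshold at $\exp\big(\Theta(\sqrt{k\ln(N/\sqrt k)})\big)$ noise features, and we determine the constant. The capacity then stalls at $e^{\Theta(k)}$ until $N$ passes an explicit exponential size, beyond which it is doubly exponential in $k$. In particular, $\Theta(\ln N)$ relevant features can reduce the capacity to a polynomial in $N$. The proofs rest on an asymptotic formula for the dual weights of the robust max-margin classifier.

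## 1 Introduction

An explanation of a model is more useful when features unrelated to the label receive no attribution. Chalasani et al. [1] discuss two ways to achieve this for logistic models:

- **Correlation screening:** discard each feature whose sample correlation with the label is at most $\varepsilon$ in absolute value.
- **Adversarial training:** keep every feature, and train against perturbations of $\ell_\infty$-norm at most $\varepsilon$.

They analyze the expected SGD update on their Biased Coins Process (BCP) and find that the second method behaves much like the first (see also [2]). To explain their finite-sample experiment, they observe that a noise feature has sample correlation $O(1/\sqrt N)$, far below $\varepsilon$. That experiment has eight noise features, while their advertising models have hundreds of thousands of dimensions. This suggests a question:

> On $N$ examples from the BCP, how many irrelevant features can adversarial training remove simultaneously?

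A noise feature has sample correlation above $\varepsilon$ with probability $e^{-\Theta(N)}$, so the analogy with screening predicts $e^{\Theta(N)}$. We show that this prediction is wrong over a wide range of parameters. Adversarial training does threshold correlations, but it computes them on the hardest examples, and there may be very few of those.

To our knowledge the question has not been studied. Xie and Huo [3] analyze variable selection by adversarial training in fixed dimension. Precise high-dimensional analyses [4, 5] concern the risk for Gaussian data, with $N$ proportional to the dimension. The closest work technically is on support vector proliferation [6, 7], which gives conditions under which every example is a support vector of the ordinary SVM. For our relevant features, the condition in [7] reads $N\sqrt{\ln N}\lesssim\sqrt k$. We describe the dual weights of the robust problem from this range all the way to $N=e^{o(k)}$.

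We borrow several ideas. Testing irrelevant features against the solution of a restricted problem is the primal–dual witness method [8]. Positive-part formulas for dual weights are familiar from cavity and leave-one-out analyses of SVMs [9]. Tilting followed by a normal approximation is classical [10]. Our exponential transition point is the Cramér-transform threshold known from random polytopes [11].

### 1.1 Description of Results

Let $r^*$ be the number of irrelevant features at which the filter breaks down. Section 2 defines two explicit quantities, $\kappa\asymp\sqrt k$ and $K\asymp k$. Theorems 3.1 and 3.2 give the following, for any fixed $\delta>0$.

| Sample size | $\ln r^*$ |
|---|---|
| $\ln k\ll N\ll\kappa$ | $(1+o(1))\,N\,\mathrm{kl}(\varepsilon,0)$, as for screening |
| $N\sim\nu\kappa$ | $(1+o(1))\,N$ times an explicit function of $\nu,\varepsilon$ |
| $\kappa\ll N\le e^{o(k)}$ | $(1+o(1))\,J_{\rm Exp}(\varepsilon)\,\kappa\sqrt{2\ln(N/\kappa)}$ |
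| $e^{\delta k}\le N\le e^{K-\delta k}$ | $\Theta(k)$ |
| $N\ge e^{K+\delta k}$ | $Ne^{-K+O(\sqrt k)}$ |

Here $J_{\rm Exp}(\varepsilon)=\sup_\theta\{\theta\varepsilon-\int_0^\infty e^{-x}\ln\cosh(\theta x)\,dx\}$. We also prove:

- An asymptotic formula for the weight that the trained model gives each example (Proposition 3.1).
- A jump at the sharp threshold: the total attribution of the noise features goes from zero to an unbounded multiple of that of the most important feature (Theorem 3.1).
- A separation from $\ell_1$-regularization, which can need $e^{\Omega(k)}$ examples to recover a signed support that adversarial training recovers from $O(\ln^2k)$ examples (Proposition 4.1).

## 2 Background, Definitions and Notation

### 2.1 The Biased Coins Process

In the BCP the label $y$ is uniform on $\{\pm1\}$. The products $yx_i\in\{\pm1\}$ are independent of each other and of $y$, and $\rho_i=\mathbb E[yx_i]$ is the label-correlation of feature $i$.

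Fix $\varepsilon,c_0>0$. There are $k$ **relevant** features, with $\rho_i\in[\varepsilon+c_0,1-c_0]$; negative correlations are covered by flipping signs. They are followed by $r$ **irrelevant** features, with $\rho_i=0$.

We observe independent examples $(x_a,y_a)$, $a\in[N]$. Let $z_a\in\{\pm1\}^k$ be the relevant part of $y_ax_a$, and let $P$ be its law. Let $\zeta_j=(y_ax_{a,k+j})_{a\in[N]}$ be the $j$'th irrelevant column. These columns are independent, uniform on $\{\pm1\}^N$, and independent of the $z_a$.

Write $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence between $\pm1$ coins with means $a$ and $b$. Define

$$u_i=\rho_i-\varepsilon,\quad V=\sum_{i\le k}(1-\rho_i^2),\quad s^2=\sum_{i\le k}u_i^2(1-\rho_i^2),\quad \kappa=\frac Vs,\quad K=\sum_{i\le k}\mathrm{kl}(\varepsilon,\rho_i).$$

Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line and depend only on $\varepsilon,c_0,\delta$. We write $t^+$ or $t_+$ for $\max(t,0)$, and $t^-$ for $\max(-t,0)$. The probability simplex in $\mathbb R^N$ is $\Delta$, and $G$ is a standard Gaussian.

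### 2.2 Adversarial Training of Logistic Models

By Lemma 3.1 of [1], the adversarial training loss is

$$L(w)=\sum_a\ln\big(1+e^{-M_a(w)}\big),\qquad M_a(w)=y_a\langle w,x_a\rangle-\varepsilon\|w\|_1 .$$

The data are *robustly separable* if some $w$ has $M_a(w)>0$ for all $a$. In that case the **trained model** is the direction maximizing $\min_aM_a(w)/\|w\|_2$, which is the limiting direction of gradient descent [12, 13]. Otherwise a trained model is any minimizer of $L$.

### 2.3 Success of the Filter and Feature Impact

The filter **succeeds** if a trained model exists and every trained model gives weight zero to all irrelevant features. It **fails** if no trained model does so.

For $\pm1$ features and the zero baseline, the Integrated Gradients formula in Lemma 5.1 of [1] shows that $|IG_i(x)|$ is $|w_i|$ times a positive factor independent of $i$. The Feature Impact of [1], which averages $|IG_i(x)|$ over a dataset, is therefore proportional to $|w_i|$. So our statements about relative weights also hold for attributions.

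## 3 Analysis of the Relevance Filter on Finite Samples

### 3.1 Adversarial Training Thresholds a Weighted Correlation

Let $S(t)=\mathrm{sgn}(t)(|t|-\varepsilon)_+$, applied entrywise. For $q\in\Delta$ set

$$\hat\rho(q)=\sum_aq_ay_ax_a,\qquad F_{\rm all}(q)=\|S(\hat\rho(q))\|_2^2,\qquad F(q)=\sum_{i\le k}S(\hat\rho_i(q))^2 .$$

Both $F_{\rm all}$ and $F$ are convex and differentiable, and $F$ involves only the relevant features. The first part of the next lemma is standard max-margin duality.

**Lemma 3.1 (Dual form of the trained model)** *Suppose $\min_\Delta F>0$, and let $q$ minimize $F_{\rm all}$ on $\Delta$. Then the data are robustly separable, the trained model is the direction of $\hat w=S(\hat\rho(q))$, and*

$$F(q)-\min_\Delta F\le4\sum_{j\le r}|\hat w_{k+j}|.\tag{1}$$

*The filter succeeds if some minimizer $q^*$ of $F$ has $\max_j|\langle q^*,\zeta_j\rangle|\le\varepsilon$, in which case $q^*$ also minimizes $F_{\rm all}$. Otherwise the filter fails.*

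**Proof:** Since $\|\hat\rho(q)-\hat w\|_\infty\le\varepsilon$, every unit vector $w$ satisfies

$$\min_aM_a(w)\le\langle w,\hat\rho(q)\rangle-\varepsilon\|w\|_1\le\langle w,\hat w\rangle\le\|\hat w\|_2 .$$

First-order optimality of $q$ gives $y_a\langle\hat w,x_a\rangle\ge\langle\hat w,\hat\rho(q)\rangle=\|\hat w\|_2^2+\varepsilon\|\hat w\|_1$ for all $a$. So $\hat w/\|\hat w\|_2$ attains the bound, and no other unit vector does.

For any $q'\in\Delta$, convexity and first-order optimality give

$$F(q')-F(q)\ge\langle\nabla F(q),q'-q\rangle\ge-2\sum_j\hat w_{k+j}\langle\zeta_j,q'-q\rangle,$$

which implies (1). If $q^*$ is as stated, then $F_{\rm all}(q^*)=\min F\le\min F_{\rm all}$, so we may take $q=q^*$. Conversely, if all irrelevant weights vanish, (1) shows that $q$ is such a $q^*$. □

### 3.2 Which Examples Receive Weight

Screening uses the uniform $q$. To describe the $q$ used by adversarial training, we give each example a score $t_a$, which is low when the example is hard.

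For $\lambda>0$, let $v_i\in(0,u_i)$ solve

$$\operatorname{atanh}(\varepsilon+v_i)+\lambda v_i=\operatorname{atanh}\rho_i .\tag{2}$$

Let $P_\lambda$ be the product law on $\{\pm1\}^k$ with means $\varepsilon+v_i$, and put

$$\xi=z-\varepsilon\mathbf 1-v,\qquad t=\lambda\langle v,\xi\rangle,\qquad \bar V=\sum_i\big(1-(\varepsilon+v_i)^2\big).\tag{3}$$

Let $D=\sum_i\mathrm{kl}(\varepsilon+v_i,\rho_i)$ and $\tau^2=\mathrm{Var}_{P_\lambda}(t)$, and define $m(\lambda)=Ne^{-D}/(\sqrt{2\pi}\,\tau)$. By (2), $\ln(dP/dP_\lambda)$ equals $t$ plus a constant. Its mean under $P_\lambda$ is $-D$, so

$$N\,\frac{dP}{dP_\lambda}=Ne^{t-D}=\sqrt{2\pi}\,\tau\,m(\lambda)\,e^{t}.\tag{4}$$

The mean value theorem applied to (2) gives $u_i-v_i=\lambda v_i(1-x^2)$ for some $x\in[\varepsilon+v_i,\rho_i]$. Hence

$$\frac{u_i}{1+\lambda}\le v_i\le\frac C\lambda,\qquad K-\frac{Ck}\lambda\le D\le C\lambda^2k .\tag{5}$$

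As $\lambda\to0$ it also gives $D\sim\lambda^2s^2/2$, $\tau\sim\lambda s$ and $\bar V\sim V$, uniformly in $k$.

Assume now that $N/\ln k\to\infty$ and $\ln N=o(k)$. Up to subsequences there are two regimes.

**Regime A: $N/\kappa\to\nu\in[0,\infty)$.** No tilt is needed. We use (3) with $v=u$ and $\lambda=N/V$, and set $m=N$. Let $W=(\beta_0-\nu G)_+$, where $\beta_0$ is determined by $\mathbb EW=1$.

**Regime B: $N/\kappa\to\infty$.** We choose $\lambda$ so that $m(\lambda)=\lambda\bar V$, and call this number $m$. To see that this is possible, note that for $\lambda=x/s$ with $1\ll x\ll\sqrt k$,

$$\ln\frac{m(\lambda)}{\lambda\bar V}=\ln\frac N\kappa-(1+o(1))\frac{x^2}2 .$$

By continuity there is a solution with $\tau\sim\lambda s\sim\sqrt{2\ln(N/\kappa)}$, and then

$$m\sim\kappa\sqrt{2\ln(N/\kappa)} .$$

Let $\beta_0=0$, and let $W$ be exponential with mean one.

In both regimes $m=\lambda\bar V$, $\lambda\to0$ and $m/\ln k\to\infty$. Write $\xi_a,t_a$ for the values of (3) at $z_a$, and let $h(q)=\sum_aq_a\xi_a$ for $q\in\mathbb R^N$. The following is proved in Appendix A.

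**Proposition 3.1 (Profile of the example weights)** *In Regimes A and B, let $\bar q_a=(\beta_0-t_a)_+/m$. Then $\|h(\bar q)\|_\infty\to0$ in probability, and $\min F>0$ w.h.p. For every $\eta>0$ there is $\alpha>0$ such that w.h.p., for all $q\in\Delta$,*

$$F(q)\le\min F+\alpha/\lambda\quad\Longrightarrow\quad\|q-\bar q\|_1\le\eta .$$

Thus $m$ is the effective sample size of the filter.

### 3.3 Capacity of the Filter

Define $J_W(x)=\sup_\theta\{\theta x-\mathbb E\ln\cosh(\theta W)\}$. Our two theorems are proved in Appendices B and C.

**Theorem 3.1 (Sharp capacity for sub-exponential samples)** *Fix $\delta\in(0,1)$. In Regimes A and B, with $\hat w$ as in Lemma 3.1:*

1. *If $\ln r\le(1-\delta)\,mJ_W(\varepsilon)$, then the filter succeeds w.h.p., and $\max_{i\le k}|\hat w_i-(\rho_i-\varepsilon)|\to0$ in probability.*
2. *If $\ln r\ge(1+\delta)\,mJ_W(\varepsilon)$, then w.h.p. the filter fails and*
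$$\sum_{j\le r}|\hat w_{k+j}|\ \ge\ c\,\frac km\,\|\hat w\|_\infty,\qquad\text{where }\frac km\to\infty .$$

**Theorem 3.2 (Capacity for exponential samples)** *Fix $\delta>0$.*

1. *Let $e^{\delta k}\le N\le e^{K-\delta k}$. The filter succeeds w.h.p. if $\ln r\le ck$, and fails w.h.p. if $\ln r\ge Ck$.*
2. *Let $N\ge e^{K+\delta k}$. The filter succeeds w.h.p. if $\ln r\le Ne^{-K-C\sqrt k}$, and fails w.h.p. if $\ln r\ge Ne^{-K+C\sqrt k}$.*

### 3.4 Implications of the Capacity Results

- **(1). The analogy with screening holds for $N\ll\sqrt k$.** Here $W=1$ and $J_W(\varepsilon)=\mathrm{kl}(\varepsilon,0)$. By Cramér's theorem, screening has the same threshold $\ln r^*\sim N\,\mathrm{kl}(\varepsilon,0)$.

- **(2). Beyond $\sqrt k$ examples, more data helps very little.** For $\sqrt k\ll\ln r\ll k$, the threshold is crossed when
$$\ln\frac N\kappa\sim\frac{(\ln r)^2}{2\kappa^2J_{\rm Exp}(\varepsilon)^2}.$$
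If $\ln r=k^{0.6}$, screening needs $\Theta(k^{0.6})$ examples and adversarial training needs $\exp(\Theta(k^{0.2}))$.

- **(3). Capacity is not monotone in the number of relevant features.** Take all $\rho_i=\rho$, and let $k_0=\ln N/\mathrm{kl}(\varepsilon,\rho)$. For $k\sim\gamma k_0$ with fixed $\gamma\in(0,1)$, the capacity is $\exp(N^{1-\gamma+o(1)})$. For any fixed $\gamma>1$ it is only $N^{\Theta(1)}$. It then climbs back, reaching $e^{\Theta(N)}$ at $k\asymp N^2$. So adding useful features can cause noise features to enter the explanation.

These results are consistent with the synthetic experiment in [1], whose predictive features are all copies of a single coin.

## 4 Comparison with $\ell_1$-Regularization

The experiments in [1] favor adversarial training over $\ell_1$-regularization. For recovering the relevant features of a BCP, we can prove an advantage of this kind.

**Proposition 4.1 ($\ell_1$-regularization loses relevant features)** *Let half of the relevant features have correlation $\rho'$ and half have $\rho''\ge\rho'+c_0$. If $\ln N\le ck$, then w.h.p. the following holds for every $\gamma>0$: each minimizer of $\sum_a\ln(1+e^{-y_a\langle w,x_a\rangle})+\gamma\|w\|_1$ has $w_i\le0$ for at least $ck$ relevant features.*

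**Proof:** Call the two halves weak and strong. By Hoeffding's inequality and a union bound, w.h.p. every example satisfies

$$\sum_{i\text{ strong}}z_{ai}-\sum_{i\text{ weak}}z_{ai}\ge c_0k/4 .$$

Let $w\ne0$ be a minimizer, and let $q\in\Delta$ be proportional to $\sigma(-y_a\langle w,x_a\rangle)$, where $\sigma$ is the sigmoid. Stationarity gives a number $\gamma'\le1$ such that $|\hat\rho_i(q)|\le\gamma'$ for all $i$, with $\hat\rho_i(q)=\gamma'$ whenever $w_i>0$. Suppose exactly $j$ weak features have $w_i\le0$. Averaging the display over $q$ gives $c_0k/4\le2\gamma'j\le2j$. □

In contrast, for $r$ polynomial in $k$, Theorem 3.1 shows that adversarial training recovers the exact signed support from $\lceil\ln^2k\rceil$ examples. This resembles the advantage of the elastic net over the lasso [14], and the robust margin is indeed a mixed $\ell_1$–$\ell_2$ margin [12].

## 5 Conclusion and Future Work

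Adversarial training on BCP data is a correlation filter whose effective sample size is set by the relevant features. This size can be logarithmic in $N$, and it determines how many irrelevant features are removed.

Our results are asymptotic and concern training to convergence. They do not cover the window $\ln N=K+o(k)$, and the constants in Theorem 3.2 are not sharp. Our lower bound $ck/m$ on the leaked weight is small compared with the total relevant weight, which is of order $k$ below the threshold, and we make no claim that accuracy suffers. It would be interesting to find the exact size of the leak, and to determine how much capacity early stopping restores.

## Appendix A Proof of Proposition 3.1

We first prove two lemmas, which Appendix C also uses. Call the setting **tilted** if $v$ is given by (2), $\lambda\le\lambda_1$ for a constant $\lambda_1$, $\tau\to\infty$, and $m=m(\lambda)\to\infty$. Regime B is tilted. Constants in the two lemmas may depend on $\lambda_1$. By (5), all $v_i\ge c$, so $\tau\asymp\lambda\sqrt k$.

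**Lemma A.1 (Counting hard examples)** *In the tilted setting, suppose $e^tf(t)$ and $e^tf(t)^2$ are integrable and have finite total variation $\mathrm{TV}$. Then*

$$\frac1m\sum_af(t_a)=\int f(t)e^t\,dt+O\big(\lambda\,\mathrm{TV}(e^tf)\big)+o_P(1).$$

**Proof:** By (4), the left side has mean $\sqrt{2\pi}\,\tau\,\mathbb E_{P_\lambda}[e^tf(t)]$. By the Berry–Esseen theorem, the distribution functions of $t$ under $P_\lambda$ and of $\tau G$ differ by at most $C/\sqrt k$. Integrating by parts, the mean equals

$$\int f(t)e^{t-t^2/2\tau^2}dt+O\big(\lambda\,\mathrm{TV}(e^tf)\big),$$

and the integral converges to $\int fe^t\,dt$. The same estimate for $f^2$ shows that the variance is $O(1/m)$. □

The hard examples are selected by their scores, so their coordinates are dependent. The next lemma shows that they are nevertheless nearly orthogonal.

**Lemma A.2 (Near-orthogonality)** *In Regime A and in the tilted setting, there is a constant $C_0$ such that w.h.p. all $q\in\Delta$ satisfy*

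$$\Big|\,\|h(q)\|_2-\sqrt{\bar V}\,\|q\|_2\Big|\le C_0\Big(\sqrt m\,\|q\|_2+\big(\textstyle\sum_aq_at_a^+\big)^{1/2}\Big).$$

**Proof:** We use the following case of Theorem 1.1 in [15]. Let a matrix $X$ have independent centered entries bounded by 2, with variance $\sigma_i^2\in[c,1]$ throughout row $i$. Let $T$ be a fixed bounded set and $g$ a standard Gaussian vector. Then with probability at least $1-3e^{-m}$,

$$\sup_{p\in T}\Big|\|Xp\|_2-\big(\textstyle\sum_i\sigma_i^2\big)^{1/2}\|p\|_2\Big|\le C\Big(\mathbb E\sup_{p\in T}\langle g,p\rangle+\sqrt m\,\sup_{p\in T}\|p\|_2\Big).\tag{6}$$

In Regime A, apply (6) to the matrix with columns $\xi_a$ and the ball of radius $N^{-1/2}$, and rescale.

In the tilted setting, split $[k]$ into two halves whose sizes differ by at most one. By the triangle inequality in $\mathbb R^2$, it suffices to prove the bound for each half $H$, with $h$ and $\bar V$ restricted to the coordinates in $H$. Let $\pi$ be the law of $\xi^H$ under $P_\lambda$, and call $\ell=\lfloor t^+\rfloor$ the *level* of an example. Only finitely many levels are possible for each $k$.

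*Domination.* Under $P_\lambda$, condition on $\xi^H$ and apply Berry–Esseen to the other half. This shows that $t$ lies in any given unit interval with conditional probability at most $C/\tau$. Summing (4) over the unit intervals below $\ell+1$ gives, for all $\omega$ and $\ell$,

$$N\,P(\xi^H=\omega,\ \text{level}=\ell)\le m_\ell\,\pi(\omega),\qquad m_\ell:=Cme^\ell .$$

*Coupling.* Extend the sample to an infinite i.i.d. sequence, and take an independent $\mathrm{Poisson}(2N)$ number of its initial terms. W.h.p. these include the original $N$. Their pairs $(\xi^H,\text{level})$ form a Poisson process with intensity at most $2m_\ell\pi(\omega)$. Add an independent Poisson process so that the intensity is exactly $2m_\ell\pi(\omega)$.

Each level now holds a $\mathrm{Poisson}(2m_\ell)$ number of independent draws from $\pi$. By Chebyshev's inequality, these numbers are all at most $\lceil3m_\ell\rceil$ except with probability $\sum_\ell2/m_\ell=o(1)$. List each level in random order, and truncate it or pad it with fresh draws to length $\lceil3m_\ell\rceil$.

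We obtain a matrix $X$ with i.i.d. columns of law $\pi$, in which column $b$ has a deterministic level $\ell_b$. W.h.p. the vectors $\xi_a^H$ appear as distinct columns of $X$, each at its own level.

*Width.* Let $T=\{p\ge0:\sqrt m\|p\|_2+\sum_bp_b\sqrt{\ell_b}\le1\}$. For $p\in T$,

$$\langle g,p\rangle\le2+m^{-1/2}\Big(\sum_b\big(g_b-2\sqrt{\ell_b}\big)_+^2\Big)^{1/2}.$$

Since $\mathbb E(G-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, the inner sum has mean at most $\sum_\ell\lceil3m_\ell\rceil e^{-2\ell}\le Cm$. So the right side of (6) is at most $C$. Rescaling, and using $\sum_aq_a\sqrt{\ell_a}\le(\sum_aq_at_a^+)^{1/2}$, proves the lemma. □

For $q\in\Delta$ and $i\le k$ we have $\hat\rho_i(q)-\varepsilon=v_i+h_i(q)$. Since $S(x)^2\le(x-\varepsilon)^2$,

$$F(q)\le\|v+h(q)\|_2^2=\|v\|_2^2+\frac2\lambda\sum_aq_at_a+\|h(q)\|_2^2,\tag{7}$$

with equality if $v+h(q)\ge0$ entrywise.

**Proof of Proposition 3.1:** Let $\mu$ be the law of $\nu G$ in Regime A, and the measure $e^t\,dt$ in Regime B. For fixed $b$ and $\theta$, and for $f(t)$ equal to $(b-t)_+$, $(b-t)_+^2$ or $\ln\cosh(\theta(b-t)_+)$, we have

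$$\frac1m\sum_af(t_a)\to\int f\,d\mu\quad\text{in probability}.\tag{8}$$

In Regime B this is Lemma A.1. In Regime A, $t$ converges in law to $\nu G$ with all moments bounded, so (8) follows from Chebyshev's inequality. In particular, w.h.p.

$$\#\{a:t_a\le\beta_0+2\}\le\sum_a(\beta_0+3-t_a)_+^2\le Cm.\tag{9}$$

*Step 1: the vector $h(\bar q)$ is small.* Define $q^{(i)}$ like $\bar q$, but with $t_a$ replaced by $t_a-\lambda v_i\xi_{ai}$. It is independent of $(\xi_{ai})_{a}$. On the event (9), every $i$ satisfies $\|q^{(i)}-\bar q\|_1\le C\lambda$, $\|q^{(i)}\|_1\le C$ and $\|q^{(i)}\|_2^2\le C/m$. Also $\mathbb E\xi_{ai}=u_i-v_i=O(\lambda)$.

Apply Hoeffding's inequality conditionally on $q^{(i)}$. For fixed $x>0$, the probability that (9) holds and $|h_i(\bar q)|>x$ is at most $2e^{-cx^2m}$ for large $k$. Since $m/\ln k\to\infty$, a union bound gives $\|h(\bar q)\|_\infty\to0$ in probability.

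*Step 2: a simpler objective.* Let $R(q)=2\sum_aq_at_a+m\|q\|_2^2$. Choose $\beta$ so that $q^\circ_a=(\beta-t_a)_+/m$ sums to one. The function $b\mapsto\int(b-t)_+d\mu$ equals one at $\beta_0$ and is strictly increasing there, so (8) gives $\beta\to\beta_0$ in probability. The entries of $q^\circ-\bar q$ share a sign, so

$$\|q^\circ-\bar q\|_1=\Big|1-\sum_a\bar q_a\Big|\to0\quad\text{in probability}.$$

Expanding around $q^\circ$ gives, for $q\in\Delta$,

$$R(q)-R(q^\circ)=m\|q-q^\circ\|_2^2+2\sum_aq_a(t_a-\beta)_+ .\tag{10}$$

Let $\mathcal K=\{q\in\Delta:R(q)\le R(q^\circ)+2\alpha\}$, where $\alpha\le1$. By (10), each $q\in\mathcal K$ has mass at most $\alpha$ outside $I=\{a:t_a\le\beta+1\}$. By (9), $|I|\le Cm$ w.h.p. Using (9), (10) and Cauchy–Schwarz on $I$, w.h.p. all $q\in\mathcal K$ satisfy

$$\|q-q^\circ\|_1\le C\sqrt\alpha,\qquad m\|q\|_2^2\le C,\qquad\sum_aq_at_a^+\le C.\tag{11}$$

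*Step 3: comparison.* Note that $\|h(q)-h(\bar q)\|_\infty\le2\|q-\bar q\|_1$. So we can fix $\alpha$ small enough that w.h.p. every $q\in\mathcal K$ has $\|q-\bar q\|_1\le\eta$ and $\|h(q)\|_\infty<\min_iv_i$. Then $F>0$ on $\mathcal K$, and (7) is an equality there.

By (11) and Lemma A.2, on $\mathcal K$ we have $\|h(q)\|_2=\sqrt{\bar V}\|q\|_2+O(1)$ and $\sqrt{\bar V}\|q\|_2=O(\lambda^{-1/2})$. Since $m=\lambda\bar V$,

$$\lambda\big(F(q)-\|v\|_2^2\big)=R(q)+O(\sqrt\lambda)\quad\text{uniformly on }\mathcal K .$$

If $q\in\Delta\setminus\mathcal K$, the segment from $q^\circ$ to $q$ contains a point $q'$ with $R(q')=R(q^\circ)+2\alpha$. For large $k$, this point has $F(q')>F(q^\circ)+\alpha/\lambda$. By convexity, so does $q$. Hence every $q$ with $F(q)\le\min F+\alpha/\lambda$ lies in $\mathcal K$, which proves the remaining claims. □

## Appendix B Proof of Theorem 3.1

Condition on the relevant features, and let $\zeta$ be uniform on $\{\pm1\}^N$. By (8), for each $\theta$,

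$$\frac1m\ln\mathbb E_\zeta\,e^{m\theta\langle\bar q,\zeta\rangle}=\frac1m\sum_a\ln\cosh\big(\theta(\beta_0-t_a)_+\big)\to\Lambda(\theta):=\mathbb E\ln\cosh(\theta W)$$

in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $\theta$, and hence for all $\theta$ by convexity.

The function $\Lambda$ is smooth, even and strictly convex, and $\Lambda'$ has range $(-1,1)$ because $\mathbb EW=1$. So $J_W$ is continuous, positive and increasing on $(0,1)$. The Gärtner–Ellis theorem now gives

$$\Pr\nolimits_\zeta\big(\langle\bar q,\zeta\rangle>x\big)=\exp\big(-m(J_W(x)+o_P(1))\big),\qquad0<x<1.\tag{12}$$

**Part 1.** Choose $\eta\in(0,\varepsilon)$ with $J_W(\varepsilon-\eta)>(1-\delta)J_W(\varepsilon)$. By (12), symmetry and a union bound, w.h.p. $|\langle\bar q,\zeta_j\rangle|\le\varepsilon-\eta$ for all $j$.

Let $q^*$ minimize $F$. By Proposition 3.1, $\|q^*-\bar q\|_1\to0$ in probability, so w.h.p. $|\langle q^*,\zeta_j\rangle|\le\varepsilon$ for all $j$. By Lemma 3.1 the filter succeeds, and uniformly in $i\le k$,

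$$\hat w_i=S\big(\varepsilon+v_i+h_i(q^*)\big)=u_i+o_P(1).$$

**Part 2.** Choose $\eta>0$ with $\varepsilon+2\eta<1$ and $J_W(\varepsilon+2\eta)<(1+\delta)J_W(\varepsilon)$, and take $\alpha$ from Proposition 3.1. Given the relevant features, the number of $j$ with $\langle\bar q,\zeta_j\rangle>\varepsilon+2\eta$ is binomial. By (12) it is at least $e^{cm}$ w.h.p.

Let $q$ minimize $F_{\rm all}$. If $\|q-\bar q\|_1\le\eta$, each of these features has weight at least $\eta$, for a total of at least $\eta e^{cm}\ge k$. Otherwise $F(q)-\min F>\alpha/\lambda$, and (1) shows that the total irrelevant weight is at least

$$\frac{\alpha}{4\lambda}=\frac{\alpha\bar V}{4m}\ge c\,\frac km .$$

Since $\|\hat w\|_\infty\le1$, the claim follows. □

## Appendix C Proof of Theorem 3.2

Both failure statements use the following observation.

$(*)$ Let $I\subseteq[N]$ depend only on the relevant features. If $r2^{-|I|}\to\infty$ in probability, then w.h.p. some $\zeta_j$ equals $+1$ throughout $I$. This column has $\langle q,\zeta_j\rangle>\varepsilon$ for every $q\in\Delta$ whose mass on $I$ exceeds $(1+\varepsilon)/2$.

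### C.1 Proof of Part 1

By (5) there are constants $0<\lambda_0<\lambda_1$ such that $m(\lambda_0)\ge e^{\delta k/2}$ and $m(\lambda_1)\le e^{-\delta k/2}$ for large $k$. Take $C_0$ from Lemma A.2 for this $\lambda_1$. Since $\bar V\ge ck$, we can fix a constant $\chi>0$ with $C_0\sqrt{\chi k}\le\frac12\sqrt{\bar V}$ for every $\lambda$. Choose $\lambda\in[\lambda_0,\lambda_1]$ with $m=m(\lambda)=\chi k$. This setting is tilted.

Write $A=\sum_aq_at_a^+$ and $B=\sqrt k\,\|q\|_2$. By Lemma A.2, w.h.p. all $q\in\Delta$ satisfy

$$cB-C\sqrt A\le\|h(q)\|_2\le C(B+\sqrt A).\tag{13}$$

Apply Lemma A.1 to $f(t)=e^{-t}\mathbf 1\{0\le t\le L_0\}$, for which $\mathrm{TV}(e^tf)=2$. If the constant $L_0$ is large enough, w.h.p. at least $m$ examples have $t_a\in[0,L_0]$. The uniform distribution on them has $A,B\le C$. So (7) and (13) give

$$\min F\le\|v\|_2^2+C.$$

For a lower bound, note that $(v_i+x)_+^2\ge v_i^2+2v_ix+v_ix^2/2$ whenever $|x|\le2$. Lemma A.1 also gives $\sum_a(t_a^-)^2\le Ck$ w.h.p., so $\sum_aq_at_a^-\le CB$. Since $F(q)\ge\sum_i(v_i+h_i(q))_+^2$,

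$$F(q)\ge\|v\|_2^2+\tfrac2\lambda(A-CB)+c\|h(q)\|_2^2 .\tag{14}$$

Every minimizer of $F$ therefore satisfies $A+\|h\|_2^2\le C(1+B)$. By (13), $B^2\le C(1+B)$. Hence every minimizer has $B\le C$ and $A\le C$, and (14) gives $\min F\ge\|v\|_2^2-C>0$.

*Success.* Select a minimizer $q^*$ using only the relevant features. As $\|q^*\|_2^2\le C/k$, Hoeffding's inequality gives $\Pr(|\langle q^*,\zeta_j\rangle|>\varepsilon)\le2e^{-ck}$. A union bound and Lemma 3.1 give success when $\ln r$ is at most a small constant times $k$.

*Failure.* Since $A\le C$, there is a constant $L_1$ such that every minimizer has mass above $(1+\varepsilon)/2$ on $I=\{a:t_a\le L_1\}$. By Lemma A.1, $|I|\le Ck$ w.h.p. Now $(*)$ and Lemma 3.1 give failure when $\ln r$ is at least a large constant times $k$. □

### C.2 Proof of Part 2

Let $P_\infty$ be the product law with all means equal to $\varepsilon$. In this part put

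$$\xi=z-\varepsilon\mathbf 1,\qquad\theta_i=\operatorname{atanh}\rho_i-\operatorname{atanh}\varepsilon\in(0,C],\qquad U=\langle\theta,\xi\rangle,\qquad n=Ne^{-K}\ge e^{\delta k}.$$

Then $dP/dP_\infty=e^{U-K}$, so $P(U\le x)\le e^{x-K}$ for all $x$.

*Every model on the relevant features has many negative margins.* For $w\in\mathbb R^k\setminus\{0\}$, the variable $X=\langle w,\xi\rangle$ is centered under $P_\infty$ and satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb EX^-=\mathbb E|X|/2\ge c(\mathbb EX^2)^{1/2}$, so $P_\infty(X<0)\ge c$ by Cauchy–Schwarz. By Chebyshev's inequality, $P_\infty(U<-C\sqrt k)\le c/2$ for large $C$. Therefore $P(X<0)\ge e^{-K-C\sqrt k}$.

Let $P_N$ be the empirical law. The halfspaces $H=\{X<0\}$ have VC dimension at most $k$, so Vapnik's relative deviation inequality [16] states that

$$\Pr\Big(\sup_H\frac{P(H)-P_N(H)}{\sqrt{P(H)}}>x\Big)\le4(2N+1)^ke^{-Nx^2/4}.$$

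Take $x^2=e^{-K-C\sqrt k}/4$. The right side tends to zero because $ne^{-C\sqrt k}\gg k\ln N$. So there is a constant $C_1$ such that w.h.p. every nonzero $w\in\mathbb R^k$ has

$$M_a(w)\le\langle w,\xi_a\rangle<0\quad\text{for at least }n_0:=ne^{-C_1\sqrt k}\text{ examples}.$$

*The restricted minimizer.* On this event $L$ is coercive on the relevant coordinates. Let $\tilde w$ minimize it there, chosen using only the relevant features. Put $p_a=\sigma(-M_a(\tilde w))$, $Z=\sum_ap_a$ and $q=p/Z$. Then $Z\ge n_0/2$, also when $\tilde w=0$, so

$$\|q\|_2^2\le\|q\|_\infty\le2/n_0 .$$

Stationarity says that $\sum_aq_az_a\in\varepsilon\,\partial\|\tilde w\|_1$. In particular $\sum_aq_aM_a(\tilde w)=0$ and $\|\sum_aq_az_a\|_\infty\le\varepsilon$. Bounding each logistic term below by its tangent line gives, for all $w\in\mathbb R^{k+r}$,

$$L(w)\ge L(\tilde w)-Z\sum_aq_aM_a(w)\ge L(\tilde w)+Z\sum_j\big(\varepsilon-|\langle q,\zeta_j\rangle|\big)|w_{k+j}| .\tag{15}$$

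*Success.* Hoeffding's inequality gives $\Pr(|\langle q,\zeta_j\rangle|\ge\varepsilon)\le2e^{-\varepsilon^2n_0/4}$. If $\ln r\le\varepsilon^2n_0/8$, then w.h.p. all coefficients in the last sum of (15) are positive. So $\tilde w$ is a global minimizer, and every minimizer vanishes on the irrelevant features.

*Failure.* Let $x_1=(C_1+1)\sqrt k$. The expected number of examples with $U_a\le-x_1$ is at most $n_0e^{-\sqrt k}$. By Markov's inequality, their total $q$-mass is at most $2e^{-\sqrt k/2}$ w.h.p. Since $|U|\le Ck$, it follows that $\sum_aq_aU_a^-\le x_1+1$.

Stationarity and $\theta\ge0$ give $\sum_aq_aU_a\le0$, so $\sum_aq_aU_a^+\le x_1+1$ as well. Thus for a large constant $C_2$, the set $I=\{a:U_a\le C_2\sqrt k\}$ has $q$-mass above $(1+\varepsilon)/2$. By Markov's inequality, $|I|\le ne^{(C_2+1)\sqrt k}$ w.h.p.

If $\ln r\ge ne^{(C_2+1)\sqrt k}$, then $(*)$ supplies a column with $\langle q,\zeta_j\rangle>\varepsilon$. The right derivative of $L$ at $\tilde w$ in coordinate $k+j$ is $Z(\varepsilon-\langle q,\zeta_j\rangle)<0$. So no model supported on the relevant features minimizes $L$, and we showed above that none separates the data robustly. The filter therefore fails. □
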